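# THE RETURNING BLIND SPOT IN OOD DETECTION: CAPACITY COUNTS THE RETURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent out-of-distribution (OOD) detector may miss some hidden law at every sample size: its blind spot moves. We ask whether the blind spot must come back, so that a hidden law already detected is missed again later. We count returns by the total rise of the learning curve. Suppose that the in-distribution (ID) law is known and that each hidden law has optimal OOD risk zero. Then the largest number of returns that a class of VC dimension $d$ can force is exactly $\lceil 2^d/(d+1)\rceil-1$. Without randomization it is $2^d-1$, and for halfspaces in $\mathbb R^d$ it is $\lfloor d/2\rfloor$. Unions of intervals are the only obstruction, and balanced Gray codes supply the count. When the ID law is an unknown law on a region from a given family, unrestricted detectors admit no intermediate count: either some consistent learner is monotone, or every consistent learner suffers arbitrarily many returns. Halfplanes fall in the second case, with infinite total rise on a single domain. Rankings escape: one ranking rule is AUC-consistent on all measure-separated domains with arbitrarily small total rise.

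> *Naturam expelles furca, tamen usque recurret.* (Drive nature out with a pitchfork, and she will keep running back.)
> — Horace, *Epistles* I.10.24

```
time n              1 2 3 4 5 6 7 8 9 ...
(a) prefix          # # # # . . . . . ...     no return
(b) one interval    . . # # # . . . . ...     one return
(c) two intervals   . # # . . # # . . ...     two returns
```

Figure 1: **One hidden point over time.** The mark # means that the point is missed. All three histories are compatible with consistency. VC dimension two can force (b) on every consistent learner. Forcing (c) takes VC dimension four.

## 1 INTRODUCTION

OOD problems that share an ID law produce the same training data. Anonymous (2027) calls such a family an *observation fiber* and shows that every learner acts on it as a fixed *schedule* of random detectors. A schedule may serve each hidden law eventually without ever serving all of them at once. This is the *moving blind spot*, and that paper proves that it admits no rate once hidden laws can be mixed.

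In its examples the blind spot only retreats. The detectors reject longer and longer prefixes of a sequence, or accept thinner and thinner collars of an interval, so a detected input stays detected. Can a consistent learner always be arranged in this way?

It cannot. Let the hidden points be the finite intervals of $\mathbb N$, and let detector $m$ miss the intervals containing $m$. A consistent schedule must send its index to infinity. An interval far to the right is therefore detected at first and missed later, while the index crosses it. Randomizing the index does not help, because the interval can be as long as we like. The blind spot returns, and we want to know how often it must.

**Main result.** The *return number* of a fiber is the least worst-case total rise of the learning curve among consistent learners. Over classes of VC dimension $d$ and fibers whose optimal OOD risks vanish, its maximum is

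$$\Big\lceil \frac{2^d}{d+1}\Big\rceil-1 \;=\; 0,\ 1,\ 1,\ 3,\ 5,\ 9,\ 15,\ \dots\qquad(d=1,2,3,\dots)$$

(Theorem 3.3). The fiber may be uncountable. Schedules that do not randomize have the maximum $2^d-1$ instead. Thus VC dimension, which does not decide whether a blind spot moves, controls how often it returns. Behind the formula is a structure theorem: a return number above $k-1$ always comes from a copy of the interval example with $k$ intervals (Theorem 3.4).

**Two sources of returns.** Within a fiber, returns are caused by the detector class. Across fibers they are caused by rare ID inputs: a region must be reopened when ID mass appears in it, and a hidden point in that region is then accepted again. This second mechanism is either avoidable or unbounded, and it is avoidable exactly when learning can be certified (Theorem 4.2). It does not affect a suitable ranking (Theorem 5.1). Table 1 lists the results.

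Table 1: Total rise that can be forced on every consistent learner.

| Setting | Total rise |
|---|---|
| *One fiber, optimal OOD risks zero (Sections 2 and 3)* | |
| VC dimension $d$ | $\lceil 2^d/(d+1)\rceil-1$ |
| VC dimension $d$, no randomization | $2^d-1$ |
| halfspaces in $\mathbb R^d$ | $\lfloor d/2\rfloor$ |
| infinite VC dimension, mixtures allowed | can be infinite on one domain |
| *Unknown ID law, unrestricted detectors (Sections 4 and 5)* | |
| certifiable families of regions | $0$ |
| all other families of regions | unbounded |
| halfplanes | infinite on one domain |
| AUC on measure-separated domains | arbitrarily small |

**Relation to prior work.** The learning model is that of Fang et al. (2022), and certification is due to Garov & Chaudhuri (2025). Fibers, schedules and completions come from Anonymous (2027). These works, like that of Ben-David et al. (2026) on positive-only learning, concern learnability and rates. Devroye et al. (1996) asked whether a universally consistent classifier can have a monotone learning curve. Pestov (2022) constructed one, and Bousquet et al. (2022) showed how to make any classifier monotone. Their constructions estimate the risk from the sample, which an OOD learner cannot do.

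Counting changes of mind goes back to Putnam (1965), and Malliaris & Moran (2022) relate it to Littlestone dimension. The total rise is a version of the retractions in chance of Kelly & Mayo-Wilson (2010), whose method of forcing reversals by small perturbations we use in Section 4. In model theory it is classical that finite VC dimension bounds alternation along indiscernible sequences (Simon, 2015a), which gives a bound of order $2^d$. Simon (2015b) connects this to the compactness theorem behind our Lemma 3.1. The derivation in Lemma 3.2 is Hausdorff's, and its use with convex blocks belongs to the theory of Baire-1 functions (Kechris & Louveau, 1990; Haydon et al., 1991). Our contributions are the return number, its exact extremal values and obstruction, the dichotomy across fibers, and the ranking rule.

## 2 Returns on a fiber

**Domains and schedules.** Let $\mathcal X$ be a Polish space. We use one ID label and zero–one loss, and identify a detector with the Borel set it accepts. Detectors belong to a class $\mathcal H$ on which $(h,x)\mapsto\mathbf 1\{x\in h\}$ is jointly measurable. A domain $D=(P,Q)$ consists of an ID law $P$ and a hidden law $Q$. Its strong excess is

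$$\mathcal E_D(h)=\max\{a(h),\,Q(h)-b(Q)\},\qquad a(h)=\sup_{h'\in\mathcal H}P(h')-P(h),\qquad b(Q)=\inf_{h'\in\mathcal H}Q(h').$$

A possibly randomized learner $A$ sees $S_n\sim P^n$ and has learning curve $e_D(n)=\mathbb E\,\mathcal E_D(A(S_n))$. It is *consistent* on a family of domains if each of these curves tends to zero. A family is consistent if it has such a learner.

A *fiber* $\mathcal C$ is a nonempty family of domains with one ID law. The law $\mu_n$ of $A(S_n)$ is the same throughout $\mathcal C$, so a learner there amounts to a *schedule* $(\mu_n)$ of laws on $\mathcal H$. The schedule is *pure* if each $\mu_n$ is a point mass. The fiber has *zero optimum* if $b(Q)=0$ for all its hidden laws. Its *completion* $\sigma\mathcal C$ contains all countable mixtures of these laws.

**The return number.** For a real sequence $f$ put

$$\operatorname{Rise}(f)=\sum_n\big(f(n+1)-f(n)\big)_+,\qquad \operatorname{Var}(f)=\sum_n|f(n+1)-f(n)|.$$

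We use the following elementary facts. Both quantities are sublinear, also under integration, and neither increases on passing to a subsequence. A perturbation of absolute sum $\varepsilon$ changes them by at most $\varepsilon$ and $2\varepsilon$, respectively. If $f\to0$, then $\operatorname{Var}(f)=2\operatorname{Rise}(f)+f(1)$.

The *return number* of a consistent fiber is

$$\rho(\mathcal C)=\inf_{(\mu_n)\text{ consistent}}\ \sup_{D\in\mathcal C}\ \operatorname{Rise}(e_D),\tag{1}$$

and $\rho^{\rm p}(\mathcal C)$ is the same infimum over pure schedules. One passage from certain detection to certain failure costs one unit. A uniformly learnable fiber has $\rho=0$, since its worst-case errors can be given an arbitrarily small sum. Only a moving blind spot can return.

**Intervals.** A sequence of sets $(B_m)$ *carries $k$ intervals on* $Z$ if, for every $N$ and every union $I\subset\{1,\dots,N\}$ of at most $k$ intervals, some $x\in Z$ satisfies $\{m\le N:x\in B_m\}=I$.

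**Proposition 2.1 (Intervals force returns).** *Let $\mathcal H=\{h_1,h_2,\dots\}$ with $a(h_m)\to0$, and let each point of $Z$ lie in finitely many $h_m$. If $(h_m)$ carries $k\ge1$ intervals on $Z$, then $\{(P,\delta_x):x\in Z\}$ is a consistent fiber with zero optimum and $\rho\ge k$.*

*Proof.* The schedule $(h_n)$ is consistent and eventually rejects each $x\in Z$. Let $(\mu_n)$ be any consistent schedule, viewed as a sequence of laws on indices. Each $h_m$ accepts a point of $Z$, so $\mu_n\{m\}\to0$ for every $m$. We can therefore choose times $n_1<\dots<n_{2k}$ and successive finite intervals $I_1<\dots<I_{2k}$ with $\mu_{n_i}(I_i)\ge1-\varepsilon$ and $\mathbb E_{\mu_{n_i}}a\le\varepsilon$. Take a point realizing $I_2\cup I_4\cup\dots\cup I_{2k}$. Its curve at $n_i$ is at most $2\varepsilon$ for odd $i$ and at least $1-\varepsilon$ for even $i$. Its rise is at least $k(1-3\varepsilon)$. □

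The *$k$-interval fiber* is the basic instance. Its instance space is discrete and consists of one ID point $z$ and the set $Z$ of all unions of at most $k$ finite intervals of $\mathbb N$. Its detectors are $h_m=\{z\}\cup\{I\in Z:m\in I\}$. The schedule $(h_n)$ shows that its return number is exactly $k$. Letting $Z$ contain all finite subsets of $\mathbb N$ gives $\rho=\infty$, although $(h_n)$ has finite rise on each domain. Mixing removes this discrepancy.

**Proposition 2.2 (Mixing condenses returns).** *For every consistent fiber, $\rho(\sigma\mathcal C)=\rho(\mathcal C)$. If this number is infinite, every consistent learner has infinite rise on a single domain of $\sigma\mathcal C$.*

*Proof.* Thin a consistent schedule so that $\sum_n\mathbb E_{\mu_n}a\le\varepsilon$; no rise increases. The rise of $e_D$ is then within $\varepsilon$ of that of $g_Q(n)=\mathbb E_{\mu_n}Q(h)-b(Q)$. By Anonymous (2027, Proposition 3.1 and Lemma 3.2), the schedule is consistent on $\sigma\mathcal C$, and $b$ is affine under countable mixtures. So is $Q\mapsto g_Q$, and sublinearity gives the first claim.

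Suppose that every domain of $\sigma\mathcal C$ has finite rise, and let $\mathcal Q$ be the hidden family of $\mathcal C$. The continuous seminorms $w\mapsto\sum_{n\le N}\big|\sum_Qw_Q(g_Q(n+1)-g_Q(n))\big|$ on $\ell^1(\mathcal Q)$ are bounded in $N$ at each probability vector, hence at each $w$. The uniform boundedness principle gives $\sup_Q\operatorname{Var}(g_Q)<\infty$, so $\rho(\mathcal C)<\infty$. □

## 3 Capacity counts the returns

The upper bound has two steps. We first replace a random schedule by a convergent sequence of detectors. We then randomize again, in a way that removes all avoidable returns.

**Lemma 3.1 (A convergent pure schedule).** *If $\mathcal H$ has finite VC dimension, every consistent fiber has a consistent pure schedule whose indicators converge at every point of $\mathcal X$.*

The proof is in Appendix B.1. The limit need not belong to $\mathcal H$.

**Lemma 3.2 (Intervals or averaging).** *Let each point of a nonempty set $Z$ lie in finitely many of the sets $B_1,B_2,\dots$, and let $k\ge1$. At least one of the following holds.*

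1. *A subsequence carries $k$ intervals on $Z$.*
2. *For every $\varepsilon>0$ there are laws $\lambda_1,\lambda_2,\dots$ on successive finite subsets of $\mathbb N$ such that, for all $x\in Z$, the sequence $f_x(n)=\lambda_n\{m:x\in B_m\}$ satisfies*
$$\operatorname{Rise}(f_x)\le k-1+\varepsilon,\qquad\operatorname{Var}(f_x)\le2k-1+2\varepsilon.$$

*Proof.* Call $(\mathbf 1\{x\in B_m\})_m$ the *trace* of $x\in Z$, and let $\Omega\subset\{0,1\}^{\mathbb N}$ be the closure of the set of traces. Apply Rosenthal's dichotomy (Fact A.2) to the sets $\{\omega\in\Omega:\omega_m=1\}$. Along an independent subsequence the traces realize every finite pattern, which gives alternative 1. Otherwise we may pass to a subsequence, replace $\Omega$ by its projection, and assume that every $\omega\in\Omega$ has a limit $g(\omega)$. Traces have limit zero. Define

$$F_0=\Omega,\qquad F_j=\overline{\{\omega\in F_{j-1}:g(\omega)\equiv j\bmod2\}}.$$

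These closed sets decrease. The set $T_j=\{\omega\in F_j:g(\omega)\equiv j\bmod 2\}$ is dense in $F_j$ and contains $F_j\setminus F_{j+1}$.

*Suppose $F_{2k}\ne\emptyset$.* We construct $m_1<m_2<\cdots$ with the following property at each stage $N$. If $v$ is a binary word of length $N$ and $0v$ has $j\le2k$ changes, then some $\omega_v\in T_{2k-j}$ reads $v$ at $m_1,\dots,m_N$. By parity, $g(\omega_v)$ is the last letter of $0v$.

For the empty word take any element of $T_{2k}$. Given stage $N$, for each $v$ with $j<2k$ choose $\omega'_v\in T_{2k-j-1}$ agreeing with $\omega_v$ at $m_1,\dots,m_N$. This is possible by density. Choose $m_{N+1}$ so large that all the finitely many $\omega_v$ and $\omega_v'$ have reached their limits. They now read all the required extensions. Finally, each $\omega_v$ agrees with a trace up to any given index, so alternative 1 holds.

*Suppose $F_{2k}=\emptyset$.* Let $j_m(\omega)$ be the largest $j$ such that some element of $F_j$ shares its first $m$ coordinates with $\omega$. This number is continuous in $\omega$, nonincreasing in $m$, and at most $2k-1$. Since the $F_j$ are closed, it eventually equals the largest $j$ with $\omega\in F_j$. Hence $u_m=j_m\bmod2$ converges pointwise to $g$. It changes at most $2k-1$ times. It rises at most $k-1$ times, because a rise requires $j_m$ to leave a positive even value.

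The continuous functions $\omega\mapsto\omega_m-u_m(\omega)$ are bounded and tend to zero pointwise, hence weakly in $C(\Omega)$. Mazur's lemma, applied to successive tails, gives laws $\lambda_n$ on successive finite sets with

$$\sup_{\omega\in\Omega}\big|\mathbb E_{m\sim\lambda_n}[\omega_m-u_m(\omega)]\big|\le\varepsilon2^{-n}.$$

The sequence $(\mathbb E_{\lambda_n}u_m(\omega))_n$ is the expectation of a random subsequence of $(u_m(\omega))$. Its rise and variation are therefore at most $k-1$ and $2k-1$. Alternative 2 follows. □

**Theorem 3.3 (Capacity counts the returns).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Every consistent fiber with zero optimum satisfies*

$$\rho(\mathcal C)\le\Big\lceil\frac{2^d}{d+1}\Big\rceil-1,\qquad\rho^{\rm p}(\mathcal C)\le2^d-1.\tag{2}$$

*For every $d$, each bound is attained by a countable class and a countable fiber. Without zero optimum, both bounds hold after adding $\frac12$.*

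*Proof. Reduction to points.* Take $(h_m)$ from Lemma 3.1, with limit $h_\infty$, and thin it so that $\sum_ma(h_m)\le\varepsilon$. Consistency gives $Q(h_\infty)=b(Q)$ for every hidden law. Put $B_m=h_m\triangle h_\infty$. Every point lies in finitely many $B_m$, and the $B_m$ shatter the same sets as the $h_m$.

Any schedule $(\lambda_n)$ on successive finite sets of indices is consistent. Its expected OOD excess is

$$\int_{\mathcal X\setminus h_\infty}f_x(n)\,dQ(x)-\int_{h_\infty}f_x(n)\,dQ(x).$$

This sequence is nonnegative, tends to zero, and differs from $e_D$ by an absolute sum of at most $\varepsilon$. Consequently

$$\operatorname{Rise}(e_D)\le\varepsilon+\sup_x\operatorname{Rise}(f_x)\ \text{ if }b(Q)=0,\qquad\operatorname{Rise}(e_D)\le\varepsilon+\tfrac12\sup_x\operatorname{Var}(f_x)\ \text{ always}.\tag{3}$$

*Upper bound.* Let $k=\lceil2^d/(d+1)\rceil$. List $\{0,1\}^{d+1}$ as a balanced cyclic Gray code starting at the zero vector (Fact A.1). Coordinate $i$ changes an even number $c_i<2^{d+1}/(d+1)+2$ of times around the cycle. The positions at which it equals one thus form $c_i/2\le k$ intervals. If a subsequence of $(B_m)$ carried $k$ intervals, the $d+1$ points realizing these sets of positions would be shattered. So alternative 2 of Lemma 3.2 holds on $Z=\mathcal X$. Letting $\varepsilon\downarrow0$ in (3) gives $\rho\le k-1$ with zero optimum and $\rho\le k-\frac12$ in general.

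*Sharpness.* The $(k-1)$-interval fiber has $\rho=k-1$. As $m$ increases, any $d+1$ of its points change their membership in $h_m$ at most $2(k-1)(d+1)$ times in total. This even number is smaller than $2^{d+1}$, so at most $2^{d+1}-1$ patterns occur. The VC dimension is therefore at most $d$.

The statements about pure schedules are proved in Appendix B.2. □

The examples with nested blind spots have VC dimension one, where (2) gives $\rho=0$. In higher dimension, randomization saves a factor asymptotic to $d+1$. It can dilute a visit by a single detector, but it cannot dilute a visit of arbitrary length. The next theorem shows that such visits are the only obstacle.

**Theorem 3.4 (Intervals are the only obstruction).** *Let $\mathcal C$ be a consistent fiber with zero optimum. Assume that $\mathcal C$ is countable or that $\mathcal H$ has finite VC dimension. If $\rho(\mathcal C)>k-1$ for an integer $k\ge1$, then some sequence in $\mathcal H$ and some countable $Z\subset\mathcal X$ satisfy the hypotheses of Proposition 2.1.*

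*In particular, for any class, the supremum of $\rho$ over its subclasses and their countable consistent fibers with zero optimum is an integer or infinite.*

*Proof.* Choose $\varepsilon>0$ with $\rho(\mathcal C)>k-1+2\varepsilon$. There is a consistent pure schedule with $\sum_ma(h_m)\le\varepsilon$ for which the set $Z$ of points lying in finitely many $h_m$ has full measure under every hidden law. For finite VC dimension this follows from Lemma 3.1. For a countable fiber, consistency supplies $h_m$ with total excess at most $\varepsilon2^{-m}$ on the first $m$ domains, and the Borel–Cantelli lemma applies.

Apply Lemma 3.2 to $B_m=h_m\cap Z$. As in (3), alternative 2 would give $\rho(\mathcal C)\le k-1+2\varepsilon$. Hence alternative 1 holds, and we retain one point of $Z$ for each pattern. By Proposition 2.1, a supremum that exceeds $k-1$ is at least $k$. □

**Proposition 3.5 (Linear detectors).** *For closed halfspaces in $\mathbb R^d$, the largest return number of a consistent fiber with zero optimum is $\lfloor d/2\rfloor$.*

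The lower bound holds even though the learner may randomize over all halfspaces (Appendix B.3).

## 4 Returns across fibers

We now allow all Borel detectors and let the ID law be unknown. Learners are jointly measurable in the sample, the seed and the test point. For a family $\mathcal K$ of nonempty proper Borel subsets of $\mathcal X$, the possible normal regions, put

$$\mathcal D(\mathcal K)=\{(P,Q):P(c)=1\text{ and }Q(c)=0\text{ for some }c\in\mathcal K\}.$$

Closed sets give the measure-separated domains, those with $Q(\operatorname{supp}P)=0$. On $\mathbb R^d$ this family is consistent (Devroye & Wise, 1980).

For a learner $A$, let $\alpha_n(P,x)$ be the probability that $A(S_n)$ accepts $x$, and let $\iota_n(P)=1-\int\alpha_n(P,x)\,dP(x)$ be its expected ID risk. For fixed $n$, both are continuous in $P$ for total variation. Moreover,

$$\int\alpha_n(P,x)\,dQ(x)\ \le\ e_{(P,Q)}(n)\ \le\ \iota_n(P)+\int\alpha_n(P,x)\,dQ(x).\tag{4}$$

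Call a law *rational* if it has finite support and rational weights.

**Lemma 4.1 (Reopening).** *Let $A$ be consistent on $\mathcal D(\mathcal K)$, let $P(c)=1$ for some $c\in\mathcal K$, and let $F\subset c$ be finite. Draw $X,X_1,X_2,\dots$ independently from $P$, and let $\mathcal M$ be the set of rational laws on $F\cup\{X_1,X_2,\dots\}$. Almost surely, for all $R\in\mathcal M$, $\eta>0$ and $n$, there are $R'\in\mathcal M$ and $m>n$ with*

$$\operatorname{TV}(R,R')<\eta,\qquad\alpha_m(R',X)>1-\eta.$$

*Proof.* There are countably many weight vectors, so fix one, involving only $F$ and $X_1,\dots,X_N$, and condition on these points. For rational $\delta\in(0,1)$, the law $R_\delta=(1-\delta)R+\delta P$ is concentrated on $c$, so $\iota_m(R_\delta)\to0$. Since $R_\delta\ge\delta P$, we have $\alpha_m(R_\delta,X)\to1$ in probability. Its limit superior is therefore one almost surely.

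Replace $P$ in $R_\delta$ by the empirical law of $X_{N+1},\dots,X_{N+L}$. The result $R'_L$ lies in $\mathcal M$, within $\delta$ of $R$. Conditionally on $X$, Fact A.5 gives $\alpha_m(R'_L,X)\to\alpha_m(R_\delta,X)$ almost surely, for every $m$. Choose $\delta$, then $m$, then $L$. □

A *hull* assigns to each finite tuple $T$ a set $\Gamma(T)$, jointly Borel in the tuple and the test point. We require that $\Gamma(T)$ grow when $T$ is extended, and that $\Gamma(T)\subset c$ whenever $T\subset c\in\mathcal K$. The hull is *exhaustive* if $\mathbb E\,P(\Gamma(S_n))\to1$ for every ID law of the family. Hulls are measurable versions of the closure algorithm (Natarajan, 1987) and of the zero-OOD-risk procedure of Garov & Chaudhuri (2025).

**Theorem 4.2 (No returns or arbitrarily many).** *For every $\mathcal K$, exactly one of the following holds.*

1. *There is an exhaustive hull. On every domain, almost surely, its OOD risk is zero and its excess decreases to zero along the sample.*
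2. *For every consistent learner, every $k$ and every $\varepsilon>0$, there are a domain $D=(R,\delta_x)$ with $R$ rational and times $n_1<m_1<\dots<n_k<m_k$ such that $e_D(n_i)<\varepsilon$ and $e_D(m_i)>1-\varepsilon$ for all $i$.*

*The first alternative holds if and only if $\mathcal D(\mathcal K)$ is certifiably learnable.*

Here a certified learner, given $\varepsilon,\delta\in(0,\frac12)$, stops almost surely and returns a detector of excess at most $\varepsilon$ with probability at least $1-\delta$, on every domain.

*Proof.* The properties in alternative 1 follow from the definition of an exhaustive hull, and they exclude alternative 2. Suppose that alternative 2 fails for a consistent learner and some $k,\varepsilon$. Say that a rational law $R$ *vouches* for $x$ if either

- (i) $\alpha_n(R,x)$ does not tend to zero, or
- (ii) there are times $n_1<m_1<\dots<n_k<m_k$ with $\iota_{n_i}(R)+\alpha_{n_i}(R,x)<\varepsilon$ and $\alpha_{m_i}(R,x)>1-\varepsilon$ for all $i$.

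Let $\Gamma(T)$ contain the points for which some rational law on $T$ vouches. This set is jointly Borel and grows with $T$. If $T\subset c$ and $x\notin c$, then $(R,\delta_x)$ is a domain. Consistency excludes (i), and our supposition with (4) excludes (ii). So $\Gamma$ is a hull.

For exhaustiveness, work on the event of Lemma 4.1 with $F=\emptyset$. Assume that no $R\in\mathcal M$ satisfies (i) at $X$, and start with $R=\delta_{X_1}$. At a sufficiently late time $n$ we have $\iota_n(R)+\alpha_n(R,X)<\varepsilon$. The lemma gives a nearby $R'$ and a later time $m$ with $\alpha_m(R',X)>1-\varepsilon$. Take $R'$ close enough to preserve the finitely many strict inequalities obtained so far, and repeat. After $k$ rounds, (ii) holds. Hence almost surely $X\in\Gamma(S_n)$ for all large $n$.

The equivalence with certification is proved in Appendix C.1. □

Boxes fall under the first alternative, with the bounding box as hull. For closed sets every hull satisfies $\Gamma(T)\subset T$, so none is exhaustive for an atomless law. Thus no learner consistent on the measure-separated domains of $\mathbb R^d$ has a monotone curve, or even a uniformly bounded rise. In the plane, a single domain witnesses more.

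**Theorem 4.3 (Returns die out at no rate).** *Let $\mathcal K$ be the closed halfplanes. For every learner consistent on $\mathcal D(\mathcal K)$ and every sequence $\gamma_k\to0$, there are one domain $D_*$ and times $n_1<m_1<n_2<m_2<\cdots$ with*

$$e_{D_*}(m_k)-e_{D_*}(n_k)\ge\gamma_k\quad\text{for all large }k.$$

Taking $\gamma_k=1/k$ gives infinite rise. The proof nests the reopening argument along shorter and shorter circular arcs (Appendix C.2).

## 5 Rankings on separated domains

A detector must eventually accept a rare ID region. A ranking can leave that region near the bottom forever, at a cost bounded by its mass. For a score $r$ and independent $X\sim P$, $Y\sim Q$, let

$$\operatorname{AUC}(r)=\mathbb P\{r(X)>r(Y)\}+\tfrac12\mathbb P\{r(X)=r(Y)\}.$$

**Theorem 5.1 (An almost monotone ranking).** *For every $\varepsilon>0$ there is a ranking rule $(r_n)$ such that, whenever $Q(\operatorname{supp}P)=0$, the curve $\mathbb E[1-\operatorname{AUC}(r_n)]$ tends to zero and has rise at most $\varepsilon$.*

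*Proof.* Fix a countable base $U_1,U_2,\dots$ and deadlines $N_{\ell,j}=\lceil2^{\ell+j}/\varepsilon\rceil$ for $\ell,j\ge1$. Let $G_{\ell,n}$ be the union of those $U_j$ for which $N_{\ell,j}\le n$ and the first $N_{\ell,j}$ observations miss $U_j$. These sets increase in $n$ and decrease in $\ell$. Put $s_n(x)=\#\{\ell:x\in G_{\ell,n}\}$ and $r_n=-s_n$.

Write $p_{\ell,n}=P(G_{\ell,n})$, $p_{0,n}=1$ and $p_\ell=\lim_np_{\ell,n}$. Since $q(1-q)^N\le1/N$ for $q\in[0,1]$, we have $\mathbb E\sum_{\ell\ge1}p_\ell\le\varepsilon$. Also

$$1-\operatorname{AUC}(r_n)=\int\phi_n\,dQ,\qquad\phi_n(x)=\tfrac12\big(p_{s_n(x),n}+p_{s_n(x)+1,n}\big).$$

Because $s_n(x)$ is nondecreasing in $n$,

$$\phi_{n+1}(x)-\phi_n(x)\le\tfrac12\sum_{\ell\ge1}(p_{\ell,n+1}-p_{\ell,n}).$$

The right side is nonnegative, and its sum over $n$ has expectation at most $\varepsilon/2$. This bounds the rise. A point outside $\operatorname{supp}P$ lies in a $P$-null basic set, and almost surely no such set is ever hit. There $s_n(x)\to\infty$ and $\phi_n(x)\le p_{s_n(x)}\to0$. Dominated convergence finishes the proof. □

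## 6 Discussion

**What returns pay for.** On measure-separated domains, returns are the price of vanishing false alarms. The detector that rejects $G_{1,n}$ has expected ID risk at most $\varepsilon$, and its OOD risk decreases to zero along almost every sample. Once the ID risk must also tend to zero, Theorem 4.2 forces arbitrarily many returns.

**Boundaries.** The return number is an infimum, so $\rho=0$ need not give an exactly monotone schedule. If detector $m$ misses only hidden point $m$, then $\rho=0$. Yet a consistent schedule must move probability to new detectors, and so raises the error on their points. Theorem 4.2 uses finitely supported ID laws and makes no claim about families restricted by smoothness.

**Open problems.** For fibers with positive optimal OOD risk, Theorem 3.3 leaves a gap of $\frac12$. For which $d$ is the additional half needed? Proposition 3.5 shows that a natural class can lie far below (2). What is the largest return number for a fixed neural architecture?

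**Takeaway.** More ID data can undo a detection. Within a fiber, capacity bounds how often this must happen. Across fibers, a family of regions admits such a bound only if it admits a monotone learner.

## A Classical facts

**Fact A.1** (Balanced Gray codes; Bakos, in Ádám, 1968; Bhat & Savage, 1996; see Mütze, 2022, §3.2). The cube $\{0,1\}^n$ has a cyclic ordering in which neighbours differ in one coordinate and coordinate $i$ changes $c_i$ times, with $|c_i-2^n/n|<2$ for all $i$.

**Fact A.2** (Rosenthal, 1974). Every sequence of subsets of a set has a subsequence that converges pointwise or is independent. Independence means that every membership pattern on finitely many of the sets is realized by a point.

**Fact A.3** (Bourgain et al., 1978). Let $\mathcal F$ be a uniformly bounded family of continuous functions on a Polish space, and suppose every sequence in $\mathcal F$ has a pointwise convergent subsequence. Then the pointwise closure $\overline{\mathcal F}$ is a compact set of Borel functions. Every point in the closure of a subset of $\overline{\mathcal F}$ is the limit of a sequence from that subset.

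**Fact A.4** (Duality and the Vapnik–Chervonenkis theorem; Assouad, 1983; Dudley, 1999, Chapters 5–6). If $\mathcal H$ has finite VC dimension, so does the dual family of sets $\{h:x\in h\}$, $x\in\mathcal X$. For Polish $\mathcal X$ and jointly measurable evaluation, this family satisfies the uniform law of large numbers under every law on $\mathcal H$.

**Fact A.5** (Strong law for V-statistics). If $\widehat P_L$ is the empirical law of $L$ independent draws from $P$ and $\psi$ is bounded and measurable on $\mathcal X^m$, then $\int\psi\,d\widehat P_L^{\,m}\to\int\psi\,dP^m$ almost surely.

## B Counting the returns: proofs

### B.1 Proof of Lemma 3.1

Let $(\mu_n)$ be consistent. Fact A.4 gives finitely supported laws $\mu_n'$ whose acceptance probabilities are within $1/n$ of those of $\mu_n$ at every point. By Tonelli's theorem, all expected ID and OOD risks change by at most $1/n$, so $(\mu'_n)$ is consistent. Let $\mathcal H_0$ be the countable union of the supports. On any finitely many domains, the expected sum of the excesses tends to zero. Some member of $\mathcal H_0$ therefore makes all these excesses as small as desired.

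Map $x$ to $(\mathbf 1\{x\in h\})_{h\in\mathcal H_0}$, and let $\Omega$ be the closure of the image in $\{0,1\}^{\mathcal H_0}$. Members of $\mathcal H_0$ become continuous functions on the compact metric space $\Omega$, with the same finite membership patterns as before. The dual VC dimension is finite, so no infinite sequence of them is independent. By Fact A.2, Fact A.3 applies to their pointwise closure $\mathcal G$.

Each member of $\mathcal G$ pulls back to a Borel detector on $\mathcal X$. Thus $\mathcal E_D$ extends to $\mathcal G$, with benchmarks still taken in $\mathcal H$. The extension is sequentially continuous by dominated convergence, hence continuous by Fact A.3. The closed sets $\{\mathcal E_D\le\varepsilon\}$, for $D\in\mathcal C$ and $\varepsilon>0$, have the finite intersection property. They share a point, and Fact A.3 gives a sequence in $\mathcal H_0$ converging to it. This sequence is the required schedule. □

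### B.2 Pure schedules in Theorem 3.3

*Upper bound.* Keep the sets $B_m$ from the main proof, and put $k=2^d$. By (3), it suffices to find a subsequence along which every trace rises at most $k-1$ times. Such a trace changes at most $2k-1$ times.

Colour each increasing $(4k+3)$-tuple of indices by the set of words that points of $\mathcal X$ read on it. By Ramsey's theorem we may assume that all tuples have the same colour. We claim that the even-indexed subsequence works.

Otherwise some point reads $0(10)^k$ at even indices, since traces end in zeros. Insert an odd index before, after and between these indices. We obtain a word $u$ of length $4k+3$, which is realized on every increasing tuple. Hence every length-$2k$ subsequence of $u$ is realized on the fixed indices $j(4k+3)$, $1\le j\le2k$, whose gaps leave room for the omitted letters. It remains to order the $2k$ vertices of $\{0,1\}^{d+1}$ so that each coordinate reads a subsequence of $u$. This will produce $d+1$ shattered points, a contradiction.

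The $2k+1$ original letters lie in $2k+1$ consecutive runs of $u$. Call such a run *short* if it has length one and *long* otherwise. Adjacent runs are never both short, because the inserted letter joins one of them. Select the following pieces of $u$:

- for each short run, its letter with both neighbouring letters, giving $010$ or $101$;
- for each boundary between two long runs, the two adjacent letters, giving $01$ or $10$.

The pieces are disjoint, since a long run has distinct first and last letters. If there are $s$ triples and $t$ pairs, counting the $2k$ boundaries gives $2s+t\ge2k$.

The cube splits into $k$ antipodal pairs. Assign an antipodal pair to each of $\min(s,k)$ triples, and assign the remaining vertices, at most $t$ of them, to distinct two-letter pieces. List the vertices in the order of their pieces. In any coordinate, an antipodal pair reads $01$ or $10$, and both are subsequences of its triple. A single vertex reads $0$ or $1$, and both occur in its piece. This is the required ordering.

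*Sharpness.* In the interval fiber, replace $Z$ by the subsets of $\mathbb N$ of size $2^d-1$. Each point of a shattered $(d+1)$-set would lie in at least $2^d$ detectors, so the VC dimension is at most $d$. The fiber is consistent and has zero optimum. The index of a consistent pure schedule tends to infinity, so it takes distinct values at some $2(2^d-1)$ times. The set consisting of the second, fourth, and subsequent even-numbered values is a hidden point with at least $2^d-1$ returns. □

### B.3 Proof of Proposition 3.5

A halfspace accepts $x$ when $s(x)=w_0+\sum_{i=1}^dw_ix_i\le0$.

*Upper bound.* Every subset of $\{1,\dots,d+1\}$ is a union of at most $\lfloor d/2\rfloor+1$ intervals. If $\rho>\lfloor d/2\rfloor$, Theorem 3.4 therefore gives scores $s_1,\dots,s_{d+1}$ that realize every acceptance pattern. Their linear parts are dependent, so $\sum_i\tau_is_i$ is constant for some coefficients, at least one of them positive. A point rejected exactly where $\tau_i>0$ makes the constant positive. A point rejected exactly where $\tau_i<0$ makes it nonpositive. This is a contradiction.

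*Lower bound.* Let $Z$ consist of the origin and the rational points whose last nonzero coordinate is positive. Let $P$ be concentrated on the other rational points and charge each of them. Consider the fiber $\{(P,\delta_x):x\in Z\}$. The schedule $w_i=n^i$ eventually classifies every rational point correctly, so the fiber is consistent and all optimal risks vanish.

Any consistent schedule classifies each rational point correctly with probability tending to one. Apply this to $0$, $-\mathbf e_1/L$ and $L\mathbf e_{i-1}-\mathbf e_i$ for $2\le i\le d$, where $L$ is a positive integer. With probability tending to one, $w_0>0$ and $w_i\ge Lw_{i-1}$ for all $i\ge1$.

Put $k=\lfloor d/2\rfloor$. We can thus choose times $n_0<\dots<n_{2k}$ and integers $1=L_0<\dots<L_{2k+1}$ as follows. At time $n_j$ the expected ID risk is at most $\varepsilon$, and with probability at least $1-\varepsilon$ all weights are positive and all ratios $w_i/w_{i-1}$ lie in $[4L_j,L_{j+1}/4]$.

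Let $x_i=(-1)^i/(L_1\cdots L_i)$ for $1\le i\le2k$, and set any remaining coordinate to zero. Then $x\in Z$. On the good event at time $n_j$, the absolute values of the terms of $s(x)$ grow by a factor of at least four up to term $j$ and shrink by a factor of at least four afterwards. Term $j$ outweighs the others, so $s(x)$ has sign $(-1)^j$. The curve of $(P,\delta_x)$ has rise at least $k(1-3\varepsilon)$. □

## C Returns across fibers: proofs

### C.1 Hulls and certificates

An exhaustive hull can be certified by validation, as in Garov & Chaudhuri (2025, Proposition 1). Split the observations into a training stream and a test stream. At stage $j$, estimate the ID risk of $\Gamma(S_j)$ to accuracy $\varepsilon/2$ with failure probability $\delta2^{-j}$, and stop if the estimate is at most $\varepsilon/2$. The OOD risk is zero. The probability of passing test $j$ tends to one, so the procedure stops almost surely.

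Conversely, run a certified learner at $\varepsilon=\delta=2^{-j}$, $j\ge2$. Let $\beta_{j,N}(R,x)$ be the probability under $R$ that it stops within $N$ observations and accepts $x$. Put

$$\Gamma(T)=\{x:\beta_{j,N}(R,x)>\tfrac12\text{ for some }j,N\text{ and some rational }R\text{ on }T\}.$$

If $T\subset c$ and $x\notin c$, accepting $x$ has excess one on $(R,\delta_x)$, so $\beta_{j,N}(R,x)\le\frac14$. Hence $\Gamma$ is a hull. For an ID law $P$ of the family, $\int\sup_N\beta_{j,N}(P,x)\,dP(x)\ge1-2^{1-j}$. So $P$-almost every $x$ has $\beta_{j,N}(P,x)>\frac12$ for some $j,N$. By Fact A.5, the same inequality eventually holds for the empirical law, almost surely. The hull is exhaustive. □

### C.2 Proof of Theorem 4.3

Write $c_\theta=\{x:\langle v,x\rangle\le t\}$ for $\theta=(v,t)\in S^1\times\mathbb R$. Choose positive integers $k_j$ such that $\gamma_k\le8^{-j-1}$ whenever $k>k_1+\dots+k_j$.

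We construct rational laws $R_j$, points $x_j$ and nonempty open parameter sets $\Theta_j$. Every $c_\theta$ with $\theta\in\Theta_j$ will contain $\operatorname{supp}R_j$ and exclude $x_1,\dots,x_j$. Start with $R_0=\delta_0$ and $\Theta_0=\{t>0\}$.

*Stage $j$.* Take $\theta\in\Theta_{j-1}$ and a disk in $c_\theta$ tangent to its boundary. Choose an arc around the point of tangency, so short that all tangent halfplanes along it have parameters in $\Theta_{j-1}$. Apply Lemma 4.1 to the uniform law on this arc, with $F=\operatorname{supp}R_{j-1}$. Fix an outcome on which its conclusion holds and $X$ differs from every $X_i$, and put $x_j=X$.

Every $X_i$ lies in the interior of the tangent halfplane at $x_j$. Given $R\in\mathcal M$, shift this halfplane slightly inward. This yields a nonempty open subset of $\Theta_{j-1}$ whose halfplanes contain $\operatorname{supp}R$ and exclude $x_1,\dots,x_j$. In particular, consistency gives $\iota_n(R)+\sum_{i\le j}\alpha_n(R,x_i)\to0$ for every $R\in\mathcal M$.

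Starting from $R_{j-1}$, alternate this convergence with Lemma 4.1 for $k_j$ rounds. We obtain $R_j$ and $k_j$ successive new pairs of times $n<m$ satisfying

$$\iota_n(R_j)+\sum_{i\le j}\alpha_n(R_j,x_i)<8^{-j},\qquad\alpha_m(R_j,x_j)>\tfrac67.\tag{5}$$

Choose $\Theta_j$ inside the open set associated with $R_j$, with compact closure contained in $\Theta_{j-1}$.

*The limit.* Each inequality in (5) is an open condition in total variation. After recording it, confine all later laws to the interior of a closed ball around the current law on which it holds. Take these balls nested, with radii tending to zero. The laws then converge to some $P_*$ that satisfies every recorded inequality. By compactness there is $\theta_*\in\bigcap_j\Theta_j$. The halfplane $c_{\theta_*}$ has $P_*$-measure one and contains no $x_j$. Hence

$$D_*=\Big(P_*,\ \sum_{j\ge1}7\cdot8^{-j}\delta_{x_j}\Big)$$

is a domain. The hidden mass beyond stage $j$ is $8^{-j}$. By (4) and (5), each pair of stage $j$ has $e_{D_*}(n)\le2\cdot8^{-j}$ and $e_{D_*}(m)\ge6\cdot8^{-j}$. If it is the $k$th pair overall and $j\ge2$, then $\gamma_k\le8^{-j}$, which proves the theorem. □
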